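# A Short Proof of the Two-hop Detection Theorem for Resilient Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the main theorem of Yuan and Ishii (2021). It concerns synchronous averaging on a fixed directed graph in which at most $f$ nodes are malicious and every node sends the same message to all its out-neighbors. Their two-hop scheme lets every normal out-neighbor catch a misbehaving node at once exactly when each two-hop neighbor of a node is joined to it by at least $2f+1$ two-hop paths. If, in addition, the graph keeps a rooted spanning tree after any $f$ node deletions, resilient consensus follows. We give a short, self-contained proof. Its idea is that the set of misbehaving nodes and the list kept by a normal node obey the same recursion. One invariant then replaces the separate treatment of values, identities and types of attack.

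## 1 Introduction

Consensus algorithms are often run on networks in which some agents may be compromised. When communication is by broadcast, the natural adversary is the malicious one, which can send arbitrary data but cannot tell different neighbors different things. One defense is to discard extreme values, as in the mean subsequence reduced algorithms (LeBlanc et al. (2013)). This does not identify the attackers. Observer-based methods do identify them, but use knowledge of the whole network (Pasqualetti et al. (2012); Sundaram and Hadjicostis (2011)).

Yuan and Ishii (2021) showed that local knowledge can be enough. In their Scheme 2, nodes relay the values of their neighbors, vote on the relayed data, and check each other's updates. Their main result, Theorem 12 in the arXiv version, characterizes the graphs on which this detection works and deduces resilient consensus. The voting mechanism was carried over to average consensus in Yuan and Ishii (2024). Two-hop checks have also been used for error compensation (Zheng et al. (2022)), state estimation (Gao and Yang (2024)) and reinforcement learning (Lee and Panagou (2026)). We are not aware of a different proof of the original theorem.

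The objective of this paper is to prove both parts of that theorem more simply. We describe misbehavior by one consistency test applied to the true data, and note that the detector applies the same test to its voted data. It then suffices to show that the two sets of data agree, which takes one count inside one induction. Necessity follows from a single attack at the first step. Safety and convergence come from one sequence of nested intervals.

The tools are not new. The scheme, the graph condition and the majority count are those of Yuan and Ishii (2021). Validating messages so that arbitrary faults act like crashes is an idea from distributed computing (Bracha (1987); Neiger and Toueg (1990)). Our last step is the classical contraction for a stochastic matrix with a positive column (Seneta (1981); see Cao et al. (2008) for rooted graphs). Our contribution is the arrangement of the argument around one invariant. No result from these works is assumed.

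Section 2 fixes the model. Section 3 recalls the algorithm, proves the theorem and compares the two proofs. Section 4 gives two small examples on the meaning of detection, and Section 5 concludes.

## 2 Preliminaries and Problem Setting

### 2.1 Graph Notions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a fixed directed graph with $n$ nodes and no self-loops. Node $i$ hears its in-neighbors $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$, and we put $\mathcal N_i^+=\mathcal N_i\cup\{i\}$.

For $h\notin\mathcal N_i^+$, a *witness* of $h$ for $i$ is a node $j\in\mathcal N_i$ with $h\in\mathcal N_j$. Thus witnesses correspond to two-hop paths from $h$ to $i$. If there is a witness, we call $h$ a *two-hop neighbor* of $i$.

**Definition 1.** The graph satisfies the *two-hop condition* with parameter $f$ if every two-hop neighbor of every node $i$ has at least $2f+1$ witnesses for $i$.

Yuan and Ishii call this the condition for Algorithm 2 with parameter $f$.

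A *root* is a node from which all nodes are reachable. The graph has *$(f+1)$-connected rooted spanning trees* if $n\ge f+2$ and deleting any set of at most $f$ nodes leaves a graph with a root. It is equivalent to ask this for sets of exactly $f$ nodes. Indeed, a graph without a root has two nodes with no common ancestor, and deleting other nodes preserves this.

### 2.2 Update Rule and Threat Model

The nodes in an unknown set $\mathcal A$ with $|\mathcal A|\le f$ are malicious, and the others are normal. This is the $f$-total model. Time is synchronous. We write $x_j[k]$ for the current value that node $j$ actually broadcasts at time $k$, and set $x_j[k]=\bot$ if it supplies no real value.

Each normal node $i$ keeps a list of the nodes it regards as malicious. After the checks at time $k$, this list is $\mathcal A_i[k]$, and the node updates by

$$
x_i[k+1]=\operatorname{mean}\big(x_h[k]:\ h\in\{i\}\cup(\mathcal N_i\setminus\mathcal A_i[k])\big). \tag{1}
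$$

An initial value is *admissible* if it lies in a given interval $[\overline x_{\min},\overline x_{\max}]$. Normal nodes start from admissible values. Let $\mathcal S$ be the smallest interval containing the admissible initial values of all nodes.

**Definition 2.** The normal nodes achieve *resilient consensus* if, for every choice of $\mathcal A$, of its behavior and of the initial values, their states stay in $\mathcal S$ and converge to a common point of $\mathcal S$.

### 2.3 Information Sets and Misbehavior

At time $0$, the nodes broadcast their initial values. At time $k\ge1$, a normal node $j$ broadcasts the information set

$$
\Phi_j[k]=\Big((j,x_j[k]),\ \{(h,x_h[k-1])\}_{h\in\mathcal N_j^+},\ \mathcal A_j[k-1]\Big). \tag{2}
$$

Its three parts are the current value, the relayed values and the list.

**Assumption 3.** A normal node knows the topology up to its two-hop neighbors, and receives only the messages of its in-neighbors, one per incoming edge.

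**Assumption 4.** Malicious nodes may know everything, collude, alter any part of their messages, or stay silent. All out-neighbors of a node receive the same message from it.

**Definition 5.** Let $y=(y_h)$ be a family of values and $\mathcal B$ a set of nodes. We call $\Phi_j[k]$ *consistent with $(y,\mathcal B)$* if it is sent and the following hold.

1. Its list and $\mathcal B$ contain the same in-neighbors of $j$.
2. Its format and IDs are as in (2).
3. For each $h\in\mathcal N_j^+$ such that $y_h$ is defined, it relays the value $y_h$.
4. Its current value is the real number that (1) gives from its relayed values and its list.

These are Steps 1–4 of the detector of Yuan and Ishii. Note that the test reads $(y,\mathcal B)$ only on $\mathcal N_j^+$.

A node misbehaves if it is silent, mislabels an in-neighbor, alters an ID, relays a false value or computes its update wrongly. In other words, its message fails this test against the true data. Accordingly, let $\mathcal F[0]$ consist of the nodes that do not broadcast an admissible initial value, and put

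$$
\mathcal F[k]=\mathcal F[k-1]\cup\{j\in\mathcal V:\ \Phi_j[k]\text{ is not consistent with }(x[k-1],\mathcal F[k-1])\}. \tag{3}
$$

Then $\mathcal F[k]$ is the set of nodes that have *misbehaved by time $k$*. It is determined by the broadcasts alone.

**Definition 6.** *All misbehaving malicious nodes are detected* if, in every execution and at every time $k$, each $j\in\mathcal A\cap\mathcal F[k]$ belongs to $\mathcal A_i[k]$ for every normal out-neighbor $i$ of $j$.

Thus each normal receiver catches a faulty message before using it. This is the sense in which the original proof treats detection. Section 4 shows why the theorem has to be read this way.

## 3 Fully Distributed Detection

### 3.1 Detection Algorithm

Under Scheme 2, at each time a normal node broadcasts, runs the following algorithm, and then updates by (1).

> **Detection algorithm at node $i$** (Algorithm 2 of Yuan and Ishii (2021)).
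>
> At time $0$, let $\mathcal A_i[0]$ consist of the in-neighbors without an admissible initial value. At each time $k\ge1$, do the following.
>
> *Vote.* For $h\in\mathcal N_i^+$, let $y_h$ be the stored value $x_h[k-1]$. For a two-hop neighbor $h$, let $y_h$ be the value given by more than half of the relayed copies, counting at most one per sender. If there is no such value, $y_h$ is undefined.
>
> *Collect reports.* Let $\mathcal B$ consist of $\mathcal A_i[k-1]$ and all nodes listed by at least $f+1$ in-neighbors.
>
> *Check.* Set
> $$
> \mathcal A_i[k]=\mathcal B\cup\{j\in\mathcal N_i:\ \Phi_j[k]\text{ is not consistent with }(y,\mathcal B)\}. \tag{4}
> $$

We have made three points of the original pseudocode explicit. The list in $\Phi_j[k]$ is the one used to compute $x_j[k]$, so we index it by $k-1$. Identities are compared on the sender's in-neighbors, these being the identities that an information set is meant to convey. Finally, an undecided vote convicts nobody, as in the original necessity argument (see Remark 9).

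### 3.2 Necessary and Sufficient Graph Structure

We can now state and prove the main result.

**Theorem 7** (Yuan and Ishii (2021), Theorem 12). *Let the normal nodes of the directed graph $\mathcal G$ run Scheme 2 under the $f$-total malicious model and Assumptions 3 and 4.*

*(a) All misbehaving malicious nodes are detected, in the sense of Definition 6, if and only if $\mathcal G$ satisfies the two-hop condition with parameter $f$.*

*(b) If this condition holds and $\mathcal G$ has $(f+1)$-connected rooted spanning trees, then the normal nodes achieve resilient consensus.*

**Proof:** *(a) Necessity:* Let $h$ be a two-hop neighbor of $i$ with at most $2f$ witnesses. Choose as $\mathcal A$ a set of at most $f$ witnesses that contains at least half of them. Let all nodes broadcast admissible initial values, and fix a real $b\ne x_h[0]$. At time $1$, each $j\in\mathcal A$ sends what it would have sent had $h$ broadcast $b$. Thus $j\in\mathcal F[1]$.

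All lists sent are empty, and only the value of $h$ is falsified. So node $i$ obtains $\mathcal B=\emptyset$ and the true values, except that $y_h$ is $b$ or undefined. Hence $\Phi_j[1]$ is consistent with $(y,\mathcal B)$, and $j\notin\mathcal A_i[1]$.

*Sufficiency:* We show by induction on $k$ that every normal node $i$ satisfies

$$
\mathcal N_i\cap\mathcal F[k]\ \subseteq\ \mathcal A_i[k]\ \subseteq\ \mathcal F[k]\ \subseteq\ \mathcal A. \tag{5}
$$

The first inclusion is the required detection. For $k=0$, (5) holds by the initialization. Assume it at time $k-1$. Then the information set (2) of each normal node is consistent with $(x[k-1],\mathcal F[k-1])$, so $\mathcal F[k]\subseteq\mathcal A$.

Regard a relayed value as the statement "$x_h[k-1]=c$", and a list entry as the statement "$h\in\mathcal F[k-1]$". By the induction hypothesis, normal nodes make only true statements, and they make all true statements about their in-neighbors. So a normal node $i$ hears any false statement at most $f$ times, and each true statement about a two-hop neighbor at least $(2f+1)-f=f+1$ times. It already holds the true statements about $\mathcal N_i^+$.

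Therefore $\mathcal B\subseteq\mathcal F[k-1]$, and $(y,\mathcal B)$ agrees with $(x[k-1],\mathcal F[k-1])$ on $\mathcal N_j^+$ for every $j\in\mathcal N_i$. Thus (3) and (4) apply the same test to each $j\in\mathcal N_i$, which gives (5) at time $k$.

*(b)* By (3), every node $j\notin\mathcal F[k+1]$, normal or not, satisfies

$$
x_j[k+1]=\operatorname{mean}\big(x_h[k]:\ h\in\mathcal N_j^+\setminus\mathcal F[k]\big). \tag{6}
$$

Let $I[k]$ be the smallest interval containing $x_j[k]$ for all $j\notin\mathcal F[k]$. By (6), $\mathcal S=I[0]\supseteq I[1]\supseteq\cdots$. By (5), $I[k]$ contains all normal states at time $k$. This proves safety.

Suppose that $\mathcal F[k]=\mathcal F[k+n]=\mathcal F$. Since $|\mathcal F|\le f$, the graph $\mathcal G-\mathcal F$ has a root $r$. For $j\notin\mathcal F$, applying (6) $n$ times writes $x_j[k+n]$ as a convex combination of the values $x_h[k]$, $h\notin\mathcal F$. The weight of $x_r[k]$ is at least $\delta=n^{-n}$: follow a path from $r$ to $j$ and then stay at $j$, each step having weight at least $1/n$. Hence

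$$
I[k+n]\subseteq\delta\,x_r[k]+(1-\delta)\,I[k].
$$

As $\mathcal F[k]$ grows at most $f$ times, the lengths satisfy $|I[tn]|\le(1-\delta)^{t-f}|\mathcal S|$ for all integers $t\ge f$. So the nested intervals shrink to a point of $\mathcal S$, and all normal states converge to it. $\blacksquare$

**Remark 8.** Part (a) also holds under the $f$-local model, where each normal node has at most $f$ malicious in-neighbors, as Yuan and Ishii noted. The induction uses only this bound, and the attack respects it.

### 3.3 Discussion

Both proofs rest on the fact that $f+1$ truthful witnesses outvote $f$ liars, since the algorithm is built on it. Table 1 shows what has been simplified around this count.

**Table 1.** Structure of the two proofs.

| | Yuan and Ishii (2021) | This paper |
|---|---|---|
| Necessity | Two cases by number of paths | One attack at time 1 |
| Sufficiency | Separate arguments for direct neighbors, two-hop values and two-hop identities, then a list of manipulations | One count, showing that (3) and (4) apply the same test |
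| Consensus | Removal of the malicious nodes, with convergence on rooted graphs taken as known | Nested intervals, with no outside result |

The invariant also settles two points that the original argument leaves implicit. First, a vote on identities is reliable only if the normal voters have themselves judged correctly, and this is the induction hypothesis. In particular, (5) shows that normal nodes never list each other. Second, a malicious node that keeps following the rule is never removed, so the averaging need not take place on the subgraph of normal nodes. Working outside $\mathcal F[k]$ covers such nodes without an extra case.

**Remark 9.** Another treatment of undecided votes would not make the two-hop condition dispensable, provided that $\overline x_{\min}<\overline x_{\max}$. We use the standard exchange argument (cf. Dolev (1982)). Choose $b$ admissible in the attack above. In a second execution, let $h$ really start from $b$. Let the other witnesses, at most $f$ in number, be the malicious ones and act as if $h$ had kept its former value. Through time $1$, node $i$ receives the same messages in both executions. Any detector that lists $j$ by time $1$ in the first execution therefore accuses a normal node in the second.

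## 4 Numerical Examples

In this section, two examples with $f=1$ show that the necessity in Theorem 7(a) fails if Definition 6 is relaxed in either of two natural ways.

### 4.1 Detection with a Delay

Take the layers $\{1\}$, $\{2,3,4\}$, $\{5,6,7\}$, $\{8\}$, with all edges from each layer to the next, and add the edge $(2,8)$. The two-hop condition fails only because node 2 is the sole witness of node 1 for node 8.

Nevertheless, a misbehaving malicious node is listed by all its normal out-neighbors at most one step late. Nobody hears node 8, so Theorem 7(a) applies to nodes 1–7, and only the verdicts of node 8 remain to be checked. If node 2 is malicious, node 8 receives three reports one step after its first misbehavior. If node 5, 6 or 7 is malicious, all normal lists stay empty until it first misbehaves. At that step node 8 knows the values of that node and of node 2 directly, and those of nodes 3 and 4 by majority. So it detects the fault at once.

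Even this delay destroys safety. Let all initial values be $0$, so that $\mathcal S=\{0\}$. At time $1$, let node 2 relay the value $10$ for node 1 and announce $x_2[1]=5$. Node 8 accepts this message and computes $x_8[2]=5/5=1\notin\mathcal S$.

### 4.2 Detection by Some Neighbor

In the undirected four-node cycle, each two-hop neighbor has two witnesses, so the condition fails. All normal lists stay empty until the malicious node first misbehaves. Each value and identity tested in its message concerns that node or one of its two neighbors, and is known first hand to a neighbor. Hence at least one normal neighbor detects the fault at once.

## 5 Conclusions

In this paper, we have given a short proof of the two-hop detection theorem of Yuan and Ishii for synchronous, fixed directed networks under the $f$-total malicious model. Under the two-hop condition, each normal node reproduces, on its in-neighbors, the recursion that defines misbehavior. The resulting invariant gives immediate detection without false accusations. When the graph stays rooted after $f$ deletions, it also reduces resilient consensus to an elementary contraction. It would be of interest to see whether the same invariant shortens the analysis of related schemes for average consensus and state estimation.
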